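# A Norm-Reducing Approach to Decoupling and Inverse Eigenvalue Problems for Symmetric Quadratic Pencils with Positive Definite Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit isospectral flow that drives every real symmetric quadratic pencil with positive definite mass matrix to diagonal form, in the limit and up to a change of coordinates. It uses no spectral information and preserves definiteness of the damping and stiffness matrices. For semisimple pencils it converges exponentially. A discrete, exactly isospectral iteration also decouples every such pencil in the limit. It does so quadratically when the eigenvalues are distinct and one parameter avoids a finite set. For distinct stable eigenvalues, we prove that the passive pencils with given spectrum and sign characteristic form a connected set. Finally, fewer than $n$ independent eigenvectors can be prescribed together with the complete spectral data of any compatible stable pencil of order $n$, with all three coefficients positive definite.

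## Outline

- Introduction
- Main Problem
- Our Approach
- Main Results
- An Example

## 1. Introduction

How can a square matrix be brought close to a normal matrix without moving its eigenvalues?

A classical answer is to decrease its Frobenius norm by similarities. The only stationary points of this process are normal matrices, so it cannot stall anywhere else [Eberlein'62, Kempf and Ness'79].

For a damped structure $\ddot q+C\dot q+Kq=0$ with symmetric $C$ and $K$, the counterpart of normality is $CK=KC$. Exactly in this case an orthogonal change of coordinates splits the structure into independent oscillators [Caughey and O'Kelly'65].

We show that the same recipe works here: **decrease the norm of the damping matrix.** With $[C,K]:=CK-KC$, steepest descent among structures with the same spectral data turns out to be

$$
\dot C=KF-FK,\qquad \dot K=KFC-CFK,\qquad F:=[C,K].\tag{1}
$$

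This flow removes the coupling from every starting point, and it never destroys definiteness. These two facts give a structure-preserving eigenvalue algorithm and a global description of the solutions of the inverse problem.

## 2. Main Problem

Let $\mathcal S^n$ and $\mathfrak{so}(n)$ denote the real symmetric and skew-symmetric matrices of order $n$, with the Frobenius inner product. A *pencil* always means

$$
Q(\lambda)=\lambda^2M+\lambda C+K,\qquad M,C,K\in\mathcal S^n,\quad M\succ0 .
$$

Associate with it the matrices

$$
\Gamma=\begin{bmatrix}C&M\\M&0\end{bmatrix},\quad
H=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\quad
A=\Gamma^{-1}H=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}C\end{bmatrix}.
$$

The eigenvalues of $Q$ are those of $A$. We call $Q$

- *semisimple* if $A$ is diagonalizable over $\mathbb C$;
- *stable* if all eigenvalues have negative real part;
- *passive* if $C,K\succeq0$, and *strictly passive* if $C,K\succ0$.

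Two pencils are *isospectral* if some real nonsingular $\Pi$ satisfies

$$
\Pi^T\Gamma\Pi=\widetilde\Gamma,\qquad \Pi^TH\Pi=\widetilde H.\tag{2}
$$

Then $\Pi^{-1}A\Pi=\widetilde A$, and $K$ and $\widetilde K$ have the same inertia. Condition (2) says that the pencils have the same Jordan form and sign characteristic [Gohberg, Lancaster, and Rodman'05].

A congruence $Q\mapsto W^TQW$ is the case $\Pi=\operatorname{diag}(W,W)$. We may therefore take $M=I$ and identify $Q$ with the pair $(C,K)$.

The inverse quadratic eigenvalue problem (IQEP) starts from $\Lambda\in\mathbb R^{k\times k}$ and $X\in\mathbb R^{n\times k}$ of rank $k$. It asks for a pencil with

$$
MX\Lambda^2+CX\Lambda+KX=0.\tag{3}
$$

Chu, Kuo, and Lin [04] constructed solutions with $K\succeq0$. Bai, Chu, and Sun [07] gave a dual Newton method for the nearest solution to an analytical model, with $M\succ0$ relaxed to $M\succeq0$. These formulations leave both the unmeasured spectrum and the sign of $C$ free. To control them, one must understand the family of pencils with given spectral data.

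We address three questions.

1. Can every pencil be deformed isospectrally towards a diagonal one, without knowing its eigenvalues and without losing passivity?
2. What is the global structure of an isospectral family, and of its passive part?
3. Which complete spectral data can accompany $(\Lambda,X)$ in a strictly passive pencil?

The closest earlier work is the following.

- Garvey, Friswell, and Prells [02] introduced transformations of type (2) for decoupling. Their existence, given the eigendata, is treated by Chu and Del Buono [08, Part I] and Lancaster and Zaballa [09]. Tisseur, Garvey, and Munro [11] use such transformations to deflate known eigenpairs.
- Garvey, Prells, Friswell, and Chen [04] described general isospectral flows. The infinitesimal motions (5) below belong to their family.
- Chu and Del Buono [08, Part II] and Jiang, Chu, and Shen [19] designed isospectral flows for decoupling. We know of no proof that these, or any other such flows, decouple from every starting point or preserve passivity.
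- Lancaster and Prells [05], Lancaster [07], and Lancaster and Zaballa [14] construct pencils from complete spectral data and study definiteness of the coefficients. Formula (4) below is a form of their moment parametrization.
- Veselić [88] studied the realization of stable spectra with a single damper. The difficulty of retaining $C\succeq0$ under structure-preserving transformations also appears in model reduction [Dorschky, Reis, and Voigt'20].

Norm reduction is borrowed from Eberlein and from Kempf and Ness, and the first equation of (1) has the double bracket form of Brockett [91]. To our knowledge, the choice $F=[C,K]$ and its global consequences are new.

## 3. Our Approach

Define

$$
\theta(C,K):=\tfrac12\|C\|^2,\qquad F(C,K):=[C,K].
$$

The *orbit* of a pair is $\{(P^TCP,P^TKP):P\in O(n)\}$. Both $\theta$ and $\|F\|$ are constant on orbits.

Fix a monic pencil $Q_0$ with matrices $\Gamma_0,H_0,A_0$, and let $p:=\det Q_0$. Write

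$$
\mathcal I:=\{(C,K)\text{ isospectral to }Q_0\}\ \subseteq\ \mathcal V:=\{(C,K):\det(\lambda^2I+\lambda C+K)=p(\lambda)\}.
$$

**Lemma 1.** The sublevel sets of $\theta$ on $\mathcal V$ are compact. The commuting pairs in $\mathcal V$ form finitely many orbits.

*Proof.* The number $\operatorname{tr}A^2=\|C\|^2-2\operatorname{tr}K$ depends only on $p$. So a bound on $\theta$ bounds both $C$ and $\operatorname{tr}K$.

Let $\tau$ exceed all real roots of $p$. The matrix $Q(\lambda)$ is nonsingular for $\lambda\ge\tau$ and positive definite for large $\lambda$, so $Q(\tau)\succ0$. Its trace is bounded, hence so are $Q(\tau)$ and $K$. Since $\mathcal V$ is closed, the first claim follows.

A commuting pair is orthogonally diagonalizable, and $p$ has finitely many factorizations into real monic quadratics. This proves the second claim. ∎

### Coordinates on the isospectral family

Define the set of *frames*

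$$
\mathcal F:=\{B\in\mathbb R^{2n\times n}:B^T\Gamma_0B=0,\ B^TH_0B=I\}.
$$

For $B\in\mathcal F$ put

$$
C:=-B^T\Gamma_0A_0^2B,\qquad K:=C^2-B^T\Gamma_0A_0^3B,\qquad \Pi(B):=[\,A_0B+BC\ \ \ B\,].\tag{4}
$$

Through (4) we regard $\theta$ and $F$ as functions on $\mathcal F$.

**Lemma 2.**

(i) The matrix $\Pi(B)$ transforms $Q_0$ into $(C,K)$ in the sense of (2). Every transformation of $Q_0$ into a monic pencil has this form. Thus (4) maps $\mathcal F$ onto $\mathcal I$.

(ii) $\mathcal F$ is a smooth manifold of dimension $n(n-1)$. Its tangent vectors are $\delta B=\Pi(B)\begin{bmatrix}S\\ \Omega\end{bmatrix}$ with $S,\Omega\in\mathfrak{so}(n)$. Along such a vector,

$$
\delta C=[K,S]+[C,\Omega],\qquad \delta K=KSC-CSK+[K,\Omega],\tag{5}
$$

$$
\delta\theta=-\langle F,S\rangle,\qquad \delta F=-\mathcal R(S)+[F,\Omega],\tag{6}
$$

where $\mathcal R(S):=[K,[K,S]]-[C,KSC-CSK]$.

*Proof.* (i) The matrices $\Gamma_0A_0^j$ are symmetric. For $j=0,1,2,3$, the moments $B^T\Gamma_0A_0^jB$ equal $0,\ I,\ -C,\ C^2-K$. Substitution gives $\Pi^T\Gamma_0\Pi=\Gamma$ and $\Pi^TH_0\Pi=H$. In particular, $\Pi$ is nonsingular.

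Conversely, let $\Pi=[\Pi_1\ B]$ transform $Q_0$ into $(C,K)$. Then $B\in\mathcal F$, and $A_0\Pi=\Pi A$ gives $A_0B=\Pi_1-BC$. The moments of $B$ are the lower right blocks of $\Gamma A^j$, which gives (4).

(ii) Write an arbitrary $\delta B$ in the stated form, with $S,\Omega\in\mathbb R^{n\times n}$. For $j=0,1,2,3$, the matrices $B^T\Gamma_0A_0^j\Pi$ are

$$
[\,I\ \ 0\,],\qquad[\,0\ \ I\,],\qquad[\,-K\ \ -C\,],\qquad[\,CK\ \ \ C^2-K\,].
$$

By the first two, the derivative of the constraints is $(S+S^T,\Omega+\Omega^T)$. It is onto $\mathcal S^n\times\mathcal S^n$, and its kernel is as claimed.

The third gives $\delta C$. The fourth gives

$$
\delta(C^2-K)=CKS-SKC+[C^2-K,\Omega],
$$

and hence $\delta K$. Finally, $\delta\theta=\operatorname{tr}(C\,\delta C)=\operatorname{tr}(FS)=-\langle F,S\rangle$ and $\delta F=[\delta C,K]+[C,\delta K]$. ∎

Equip $\mathcal F$ with the metric $\|S\|^2+\|\Omega\|^2$. By (6), the negative gradient of $\theta$ is $(S,\Omega)=(F,0)$, and (5) becomes (1). **The critical points are exactly the frames of commuting pairs.**

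Suppose that $C=\operatorname{diag}(c_i)$ and $K=\operatorname{diag}(k_i)$, and let $q_i(\lambda):=\lambda^2+c_i\lambda+k_i$. Then $\mathcal R(S)_{il}=r_{il}S_{il}$, where

$$
r_{il}:=(k_i-k_l)^2-(c_i-c_l)(k_ic_l-c_ik_l)=q_l(a)\,q_l(b)\tag{7}
$$

and $a,b$ are the roots of $q_i$. Thus $r_{il}=r_{li}$ is the resultant of $q_i$ and $q_l$. By (6), the Hessian of $\theta$ at a frame of this pair is

$$
(S,\Omega)\longmapsto\sum_{i\ne l}r_{il}S_{il}^2.\tag{8}
$$

Let $G$ be the group of real matrices $g$ with $g^T\Gamma_0g=\Gamma_0$ and $g^TH_0g=H_0$. Its elements commute with $A_0$. By Lemma 2, $G$ acts freely on $\mathcal F$, and its orbits are the fibers of $\mathcal F\to\mathcal I$.

A tangent vector with $\delta C=\delta K=0$ is tangent to a $G$-orbit. Indeed, $\xi:=(\delta\Pi)\Pi^{-1}$ then satisfies $\xi^T\Gamma_0+\Gamma_0\xi=0$ and $\xi^TH_0+H_0\xi=0$. So $e^{t\xi}\in G$ and $\delta B=\xi B$.

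### Semisimple pencils

**Lemma 3.** Let $Q_0$ be semisimple, and let $(C_j,K_j)\in\mathcal I$ converge to $(\bar C,\bar K)$. Then the limit belongs to $\mathcal I$, and the pairs $(C_j,K_j)$ have frames converging to a frame of the limit.

*Proof.* The minimal polynomial of $A_0$ has simple roots and annihilates every $A_j$, hence also $\bar A$. Let $\ell_a$ be the Lagrange polynomials of these roots. The real matrices

$$
T_j:=\sum_a\ell_a(A_j)\,\ell_a(\bar A)
$$

satisfy $T_j\to I$ and $A_jT_j=T_j\bar A$.

Put $R_j:=\bar\Gamma^{-1}T_j^T\Gamma_jT_j$, so that $R_j\to I$. Both $\bar\Gamma R_j$ and $\bar\Gamma R_j\bar A=T_j^TH_jT_j$ are symmetric. Hence $R_j$ is $\bar\Gamma$-self-adjoint and commutes with $\bar A$. For large $j$, the same holds for $R_j^{-1/2}$, defined by the binomial series.

Therefore $\Pi_j:=T_jR_j^{-1/2}\to I$ transforms $(C_j,K_j)$ into $(\bar C,\bar K)$. If $\bar B$ is a frame of the limit, the last $n$ columns of $\Pi(\bar B)\Pi_j^{-1}$ are the required frames. ∎

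**Lemma 4.** In Lemma 3, suppose that the limit is diagonal. Then for some $c>0$ and all large $j$,

$$
|\theta(C_j,K_j)-\theta(\bar C,\bar K)|\le c\,\|F(C_j,K_j)\|^2 .
$$

*Proof.* By Lemma 3, it suffices to prove the inequality on $\mathcal F$ near $\bar B$. Both sides are invariant under the action $B\mapsto gBP$ of $G\times O(n)$.

We first show that the kernel of (8) is tangent to the orbit of $\bar B$ under this action. The directions $(0,\Omega)$ clearly are. Suppose that $r_{il}=0$ with $i\ne l$, and let $S=e_ie_l^T-e_le_i^T$.

- If $q_i=q_l$, then $(S,0)$ gives $\delta C=\delta K=0$.
- Otherwise $q_i$ and $q_l$ share a real root $b$, so $k_i=-b(b+c_i)$ and $k_l=-b(b+c_l)$. The direction $(S,bS)$ gives
$$
\delta C_{il}=k_i-k_l+b(c_i-c_l)=0,\qquad \delta K_{il}=k_i(b+c_l)-k_l(b+c_i)=0,
$$
and again $\delta C=\delta K=0$.

This proves the claim.

Choose a submanifold $\Sigma$ through $\bar B$ with tangent space

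$$
\{(S,0):S_{il}=0\text{ whenever }r_{il}=0\}.
$$

By the claim, the action map $G\times O(n)\times\Sigma\to\mathcal F$ is a submersion at $(I,I,\bar B)$. We may therefore restrict attention to $\Sigma$.

With $S$ as a local coordinate on $\Sigma$, we have $\theta-\theta(\bar B)=O(\|S\|^2)$ and $F=-\mathcal R(S)+O(\|S\|^2)$. Since $\mathcal R$ is injective on this tangent space, the inequality follows. ∎

### An exactly isospectral iteration

Given $(C,K)$ and $S\in\mathfrak{so}(n)$, set

$$
T:=I-\tfrac12CS,\qquad N:=T^TT-S^TKS .
$$

Note that $S^TCS+S^TT+T^TS=0$. So if $N\succ0$, then $B:=\begin{bmatrix}S\\T\end{bmatrix}N^{-1/2}$ is a frame relative to the base pencil $(C,K)$. Let $\mathcal T(C,K;S)$ be the pair that (4) assigns to it. We say that $\mathcal T$ is *defined* when $N\succ0$.

At $S=0$, the derivative of $B$ has coordinates $\big(S,-\tfrac14(CS+SC)\big)$. Hence, for small $S$ and uniformly on compact sets of pairs, $\Pi(B)=I+O(\|S\|)$ and

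$$
\begin{aligned}
\theta(\mathcal T)&=\theta-\langle F,S\rangle+O(\|S\|^2),\\
F(\mathcal T)&=F-\mathcal R(S)+O(\|S\|\|F\|+\|S\|^2).
\end{aligned}\tag{9}
$$

**(Newton's method for decoupling)**

**[Step 0.]** Take $(C_0,K_0)$, $\sigma\in\mathbb R$, and $\rho,\eta\in(0,1)$. Set $j:=0$.

**[Step 1.]** Put $F_j:=[C_j,K_j]$ and $\theta_j:=\theta(C_j,K_j)$. Stop if $F_j=0$. If $\|F_j\|>\|F_i\|$ for some $i<j$, go to Step 3.

**[Step 2.]** Find an orthogonal $P$ that diagonalizes $K_j+\sigma C_j$. Compute $r_{il}$ from the diagonal entries of $P^TC_jP$ and $P^TK_jP$ by (7). Put $U_{il}:=1/r_{il}$, or $U_{il}:=0$ if $r_{il}=0$. With $\circ$ denoting the entrywise product, let

$$
S_j:=P\big(U\circ(P^TF_jP)\big)P^T .
$$

Go to Step 4 if $\mathcal T:=\mathcal T(C_j,K_j;S_j)$ is defined and

$$
\|S_j\|^2\le\|F_j\|,\qquad \|F(\mathcal T)\|\le\tfrac12\|F_j\|,\qquad \theta(\mathcal T)\le\theta_j+\|F_j\|.\tag{10}
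$$

**[Step 3.]** Put $S_j:=t_jF_j$, where $t_j$ is the first of $1,\rho,\rho^2,\dots$ for which $\mathcal T(C_j,K_j;S_j)$ is defined and $\theta(\mathcal T)\le\theta_j-\eta t_j\|F_j\|^2$.

**[Step 4.]** Set $(C_{j+1},K_{j+1}):=\mathcal T(C_j,K_j;S_j)$, increase $j$, and return to Step 1.

Each trial uses a fixed number of matrix products and symmetric eigendecompositions of order $n$.

## 4. Main Results

### Decoupling

**Theorem 1.** For every $(C_0,K_0)\in\mathcal S^n\times\mathcal S^n$, the solution of (1) exists for all $t\ge0$ and has the following properties.

(i) It is isospectral to $Q_0$, through a transformation $\Pi(t)$ that is analytic in $t$.

(ii) There are orthogonal matrices $P(t)$ such that $P(t)^TC(t)P(t)$ and $P(t)^TK(t)P(t)$ converge to diagonal matrices.

(iii) For every convex $f\in C^1(\mathbb R)$, the function $\operatorname{tr}f(C(t))$ is nonincreasing. If $K_0\succ0$, so is $\operatorname{tr}f(\log K(t))$. Passivity and strict passivity are preserved.

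(iv) If $Q_0$ is stable, the solution is strictly passive for all large $t$.

(v) If $Q_0$ is semisimple, then $C(t)$, $K(t)$ and $\Pi(t)$ converge exponentially. The limit pair commutes and is isospectral to $Q_0$.

*Proof.* (i) Put

$$
E:=\begin{bmatrix}FC&F\\-FK&0\end{bmatrix}.
$$

Block multiplication shows that (1) is equivalent to

$$
\dot\Gamma=E^T\Gamma+\Gamma E,\qquad \dot H=E^TH+HE .
$$

Let $\dot\Pi=\Pi E$ and $\Pi(0)=I$. Then $\Pi^T\Gamma_0\Pi$ and $\Pi^TH_0\Pi$ solve the same linear equations as $\Gamma$ and $H$. So (2) holds on the interval of existence.

By (6), $\dot\theta=-\|F\|^2$. Lemma 1 therefore confines the solution to a compact set, and it exists for all $t\ge0$. It is analytic because the equations are polynomial.

(ii) We have $\int_0^\infty\|F\|^2dt\le\theta(0)$, and $\dot F$ is bounded. Hence $F(t)\to0$. The set of limit points is connected and consists of commuting pairs in $\mathcal V$. By Lemma 1 it lies in a single orbit. The distance to that orbit tends to zero, which proves (ii).

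(iii) In an orthonormal eigenbasis of $C$, with eigenvalues $c_i$,

$$
\frac d{dt}\operatorname{tr}f(C)=\operatorname{tr}\big([f'(C),K]F\big)=-\sum_{i,l}(c_i-c_l)\big(f'(c_i)-f'(c_l)\big)K_{il}^2\le0 .
$$

The inertia of $K$ is constant by (i). Suppose that $K\succ0$, and put $h(x):=f'(\log x)$. In an orthonormal eigenbasis of $K$, with eigenvalues $k_i$,

$$
\frac d{dt}\operatorname{tr}f(\log K)=\operatorname{tr}\big([C,h(K)]F\big)=-\sum_{i,l}(k_i-k_l)\big(h(k_i)-h(k_l)\big)C_{il}^2\le0 .
$$

Take $f(x)=(\alpha-x)_+^2$ and $f(x)=(x-\alpha)_+^2$. It follows that $\lambda_{\min}(C)$ never decreases and $\lambda_{\max}(C)$ never increases. The same holds for $K$ when $K_0\succ0$.

(iv) The diagonal entries of the limit in (ii) are stable real monic quadratics, so their coefficients are positive.

(v) Let $\theta_\infty:=\lim\theta(t)$. There is $c>0$ such that

$$
\theta(t)-\theta_\infty\le c\,\|F(t)\|^2\quad\text{for all large }t.
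$$

Otherwise a sequence of times tending to infinity would, after the rotations in (ii), contradict Lemma 4. Thus $\theta(t)-\theta_\infty=O(e^{-t/c})$. By the Cauchy–Schwarz inequality,

$$
\int_t^{t+1}\|F\|\,ds\le\big(\theta(t)-\theta_\infty\big)^{1/2}.\tag{11}
$$

Since $\|E\|=O(\|F\|)$, the integral $\int_t^\infty\|E\|\,ds$ decays exponentially. Hence $\Pi(t)$ converges exponentially, and so do $C(t)$ and $K(t)$. The identities (2) pass to the limit and force $\Pi(\infty)$ to be nonsingular. ∎

**Theorem 2.** For every starting pair, the algorithm is well defined and all its iterates are isospectral to $Q_0$. If it does not stop, the following hold.

(i) The iterates are bounded and $\sum_j\|F_j\|^2<\infty$. After suitable orthogonal changes of basis, they converge to a diagonal pair.

(ii) Suppose that the $2n$ eigenvalues are distinct, and that $\sigma$ lies outside a finite set depending only on them. Then all late steps are Newton steps (accepted in Step 2), and

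$$
\|F_{j+1}\|=O(\|F_j\|^2).
$$

The iterates and the accumulated transformations converge.

*Proof.* Step 3 terminates by (9), and isospectrality follows from Lemma 2.

(i) If $j<j'$ are indices of Newton steps, then Step 1 and (10) give $\|F_{j'}\|\le\|F_{j+1}\|\le\frac12\|F_j\|$. The sum of $\|F_j\|$ over all Newton steps is therefore at most $2\|F_0\|$. Consequently $\theta_j\le\theta_0+2\|F_0\|$, and Lemma 1 gives boundedness.

By (9), the step lengths in Step 3 have a lower bound $t_*>0$. Summing the decreases gives

$$
\eta t_*\sum_{\text{Step 3}}\|F_j\|^2\le\theta_0+2\|F_0\|.
$$

Thus $\sum_j\|F_j\|^2<\infty$ and $S_j\to0$.

Successive differences of the iterates tend to zero, so their set of accumulation points is connected. By Lemma 1 it lies in one orbit of commuting pairs.

(ii) Exclude those $\sigma$ for which $q(\sigma)=\tilde q(\sigma)$ for two distinct real monic quadratic divisors $q,\tilde q$ of $p$. There are finitely many such values. For large $j$, the eigenvalues $d_i$ of $K_j+\sigma C_j$ are then uniformly separated. Moreover,

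$$
(P^TF_jP)_{il}=(d_l-d_i)(P^TC_jP)_{il}.
$$

So the off-diagonal parts of $P^TC_jP$ and $P^TK_jP$ are $O(\|F_j\|)$.

Their diagonal parts approach the finite set of diagonal pairs in the limit orbit. The roots of $p$ are distinct, so by (7) the numbers $|r_{il}|$, $i\ne l$, stay away from zero. The trial in Step 2 therefore satisfies

$$
\|S_j\|=O(\|F_j\|),\qquad \mathcal R(S_j)=F_j+O(\|F_j\|^2).
$$

By (9), both $F(\mathcal T)$ and $\theta(\mathcal T)-\theta_j$ are $O(\|F_j\|^2)$. Hence every sufficiently late trial passes (10).

Since $0\ne F_j\to0$, Step 2 is reached infinitely often. It is also reached immediately after each Newton step. So all late steps are Newton steps. Finally, $\sum_j\|S_j\|<\infty$, which gives convergence of the product of the transformations and of the iterates. ∎

### The isospectral family

Suppose that the eigenvalues are distinct. The eigenvectors $z$ of $A$ are then mutually orthogonal for the bilinear form $\Gamma$, and $z^T\Gamma z\neq0$.

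The *type* of a real eigenvalue $\lambda$, with real eigenvector $z=(x,\lambda x)$, is the sign of $z^T\Gamma z=x^TQ'(\lambda)x$. Two pencils with the same distinct eigenvalues are isospectral exactly when the types agree. To obtain $\Pi$, map normalized eigenvectors to normalized eigenvectors.

A *matching* partitions the real eigenvalues into pairs $a<b$, with $a$ of negative type and $b$ of positive type. Two pairs *cross* if $a<a'<b<b'$. When there are no real eigenvalues, there is one matching, the empty one.

**Theorem 3.** Let the $2n$ eigenvalues of $Q_0$ be distinct.

(i) $\mathcal I$ is a connected manifold of dimension $n(n-1)$, and $\theta$ is a proper Morse–Bott function on it. There is one critical orbit for each matching, and its index is the number of crossings.

(ii) Exactly one critical orbit has index zero. The flow converges to it from almost every point of $\mathcal I$.

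(iii) If $Q_0$ is stable, the passive part and the strictly passive part of $\mathcal I$ are nonempty and path connected.

(iv) If no eigenvalue is real, then $\mathcal F/O(n)$ is diffeomorphic to $\mathbb R^{n(n-1)/2}$. The flow gives a strong deformation retraction of $\mathcal I$ onto its single commuting orbit. It does the same for every nonempty subset defined by any of the bounds

$$
\alpha I\preceq C\preceq\beta I,\qquad \alpha' I\preceq K\preceq\beta' I .
$$

*Proof.* An element of $G$ multiplies each eigenvector of $A_0$ by $\pm1$, so $G$ is finite. Lemmas 1 and 3 then show that $\theta$ is proper on $\mathcal F$. The map $B\mapsto(C,K)$ is thus a proper immersion, and it identifies $\mathcal I$ with the manifold $\mathcal F/G$.

In a diagonal pencil, nonreal eigenvalues are paired with their conjugates. A scalar monic quadratic with real roots $a<b$ has negative type at $a$ and positive type at $b$. So critical orbits correspond bijectively to matchings.

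By (7), all $r_{il}$ with $i\ne l$ are nonzero. Such a number is negative exactly when $q_i$ and $q_l$ have real, crossing pairs of roots. Formula (8) now gives the Morse–Bott property and the index.

A matching without crossings exists because $\theta$ attains its minimum. In such a matching, the smallest eigenvalue of positive type must be paired with its immediate predecessor. Removing this pair and repeating proves uniqueness.

Every component of $\mathcal I$ contains a local minimum of $\theta$. The minimizing orbit is connected, since a diagonal pair is fixed by a reflection and so its orbit is an $SO(n)$-orbit. Hence $\mathcal I$ is connected, and (i) is proved.

The group $O(n)$ acts freely and isometrically on $\mathcal F$. On the quotient, our flow is the negative gradient flow of a proper Morse function. The stable manifolds of critical points of positive index have positive codimension, hence measure zero. This proves (ii).

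For (iii), all critical pairs are strictly passive. By Theorem 1, the flow joins any passive pair to a critical pair through passive pairs. If that critical pair has positive index, a short path of strictly passive pairs lowers $\theta$, and we restart the flow. There are finitely many critical values, so we reach the minimizing orbit. If the initial pair is strictly passive, so is the whole path.

For (iv), the Morse function on $\mathcal F/O(n)$ is proper and has a single critical point, a minimum. Such a manifold is diffeomorphic to Euclidean space, by the Morse lemma and the product structure of regular levels [Milnor'63].

On each sublevel set of $\mathcal I$, compactness and Lemma 4 give $\theta-\min\theta\le c\|F\|^2$. By (11), the flow converges uniformly there. It therefore extends continuously to $\mathcal I\times[0,\infty]$, which is the required retraction.

Finally, $K\succ0$ because there are no real eigenvalues. The stated subsets are closed, are unions of orbits, and are preserved by the flow by the proof of Theorem 1(iii). Each nonempty one thus contains the commuting orbit and retracts onto it. ∎

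### Partial eigenstructure with a prescribed spectrum

Call $\Lambda\in\mathbb R^{k\times k}$ *compatible* with $Q_0$ if $A_0Z_0=Z_0\Lambda$ for some real $Z_0$ of rank $k$. This depends only on the Jordan forms of $A_0$ and $\Lambda$. It is necessary for (3) to have a solution isospectral to $Q_0$.

**Theorem 4.** Let $Q_0$ be a stable pencil of order $n$, let $\Lambda$ be compatible with it, and let $X\in\mathbb R^{n\times k}$ have rank $k$. Assume one of the following:

(a) $k<n$;

(b) $k=n$ and the eigenvalues of $Q_0$ are distinct;

(c) $Q_0$ itself satisfies (3).

Then (3) has a solution that is isospectral to $Q_0$ and has $M\succ0$, $C\succ0$, $K\succ0$.

*Proof.* Normalize $Q_0$ to be monic. For a frame $B$, the matrix $Z:=\Pi(B)^{-1}Z_0$ satisfies $AZ=Z\Lambda$. Hence

$$
Z=\begin{bmatrix}X_B\\X_B\Lambda\end{bmatrix},\qquad X_B=B^T\Gamma_0Z_0,\qquad X_B\Lambda^2+CX_B\Lambda+KX_B=0 .
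$$

It suffices to find a frame of a strictly passive pair with $\operatorname{rank}X_B=k$. Indeed, choose a nonsingular $W$ with $WX=X_B$. Then $(W^TW,\,W^TCW,\,W^TKW)$ is the required solution.

In case (c), take $Z_0$ from the given solution, so that $X_B$ has rank $k$ at the start of the flow. Along the flow, $\det(X_B^TX_B)$ is analytic and not identically zero. It is therefore nonzero at arbitrarily large times, and Theorem 1(iv) applies.

In cases (a) and (b), the frames of strictly passive pairs form an open set, which is nonempty by Theorem 1(iv). Choose $B$ in this set with $\operatorname{rank}X_B$ maximal.

Suppose that $X_Bu=0$ for some $u\ne0$. Then $v:=X_B\Lambda u\ne0$, because $Z$ is injective. At a point of locally maximal rank, every variation $\delta X_B$ maps $\ker X_B$ into $\operatorname{range}X_B$. In the direction $(S,0)$,

$$
\delta X_B=-S(CX_B+X_B\Lambda),\qquad\text{so}\qquad(\delta X_B)u=-Sv .
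$$

As $S$ ranges over $\mathfrak{so}(n)$, these vectors fill $v^\perp$. Thus

$$
n-1\le\operatorname{rank}X_B\le k-1,
$$

which is impossible in case (a).

In case (b), we obtain $\operatorname{range}X_B=v^\perp$, and so $(Zu)^T\Gamma Z=v^TX_B=0$. Then $\Gamma$ is degenerate on the invariant subspace $\operatorname{range}Z$. But the eigenvalues are distinct, so this subspace is spanned over $\mathbb C$ by mutually $\Gamma$-orthogonal eigenvectors with $z^T\Gamma z\neq0$. This is a contradiction. ∎

**Remark.** Case (c) applies to any stable updated model with $M\succ0$, such as one computed by the method of Bai, Chu, and Sun. Its damping can be made positive definite without changing any eigenvalue or measured mode. The distance to the analytical model is not controlled.

## 5. An Example

The following defective example can be reduced to one scalar equation. Let $n=2$, $\varepsilon>0$, $\mu:=\lambda+\varepsilon$, and $p=(\mu^2+1)^2$. For $u\in\mathbb R^2$ write

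$$
\hat u:=\begin{bmatrix}u_1&u_2\\u_2&-u_1\end{bmatrix}.
$$

Comparing coefficients shows that the monic pencils with determinant $p$ are

$$
Q=(\mu^2+\kappa)I+\mu\hat u+\hat v,\qquad |u|^2=2(\kappa-1),\quad|v|^2=\kappa^2-1,\quad u\perp v .
$$

For $\kappa>1$, each eigenvalue $-\varepsilon\pm i$ has a Jordan block of size two. No real diagonal pencil is then isospectral to $Q$.

Here $\theta=4\varepsilon^2+2(\kappa-1)$ and $\|F\|^2=8|u|^2|v|^2$. The identity $\dot\theta=-\|F\|^2$ becomes

$$
\dot\kappa=-8(\kappa-1)^2(\kappa+1).
$$

For $\kappa(0)>1$, this gives $0<\kappa(t)-1<1/(16t)$ and $\kappa(t)-1\sim1/(16t)$.

- The pencil converges to $(\mu^2+1)I$, but only algebraically, and the Jordan form changes in the limit. So semisimplicity cannot be dropped from Theorem 1(v).
- The eigenvalues of $C$ are $2\varepsilon\pm\sqrt{2(\kappa-1)}$. However indefinite the initial damping is, the pencil is strictly passive for $t\ge1/(32\varepsilon^2)$.

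All results above concern exact arithmetic. We report no numerical experiments and make no claim about rounding errors.
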